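# Weighted Flow Diffusion with Node Attributes: a Short Proof of the Recovery Guarantees

Claude

*Autonomous unpublished manuscript*

## Abstract

Weighted flow diffusion looks for a cluster around a seed node by spreading mass along edges that are weighted by the similarity of node attributes. Yang and Fountoulakis proved that, in a contextual random graph model, it recovers the whole target cluster with bounded false positives. We give short, self-contained proofs of both of their recovery theorems, with the same source masses, false positive bounds and success probabilities. The main step is deterministic. If the diffusion misses a node of the cluster, then one multiplication of the optimality conditions by the adjacency matrix bounds the total potential of the cluster, and hence the mass that can leave it. This step has no cases, does not depend on where the seed is, and can hold with equality. The only probabilistic tools are Markov's inequality and the Chernoff bound.

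## 1 Introduction

In local graph clustering one is handed a single node of a large graph and asked for the cluster around it, at a cost that depends on the cluster and not on the graph [1, 9]. Flow diffusion [3, 5] places mass on that node, lets every node keep a limited amount, and returns the nodes that overflow.

Yang and Fountoulakis [10] adapted this method to graphs with node attributes and proved two recovery theorems for it. With very good attributes, a source mass slightly above the capacity of the target cluster suffices. With attributes that are only good, the required mass is governed by a weighted conductance of the cluster. The second theorem has the more involved proof, which tracks the mass entering and leaving several specially chosen nodes. We show that this tracking is unnecessary.

### 1.1 Our contributions

We prove both theorems by one scheme. Mass that does not fit in the cluster must leak out, and the leak is small when the potentials on the cluster are small. So it is enough to show that a single zero potential in the cluster forces the others to be small. Three parts of the original analysis become simpler.

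1. **Good attributes.** The proof in [10] distinguishes whether the missed node is adjacent to the seed, selects the neighbor of the seed with the least potential, and passes flow estimates through these three nodes. We replace all of this by one matrix inequality used twice (Proposition 2.1). The two-stage count of edge-disjoint paths becomes a single binomial tail bound.
2. **Very good attributes.** The proof in [10] needs tail bounds for the external cut and for the minimum internal cut. We use neither. The first part follows from an energy identity and Markov's inequality, and the second part is a corollary of the first.
3. **Edge weights.** A bound on the length of the noise vectors and the triangle inequality replace separate Bernstein and Hoeffding estimates.

No result of [10] is assumed.

### 1.2 Previous work

The model and the two theorems are due to Yang and Fountoulakis [10], and we keep their numbering in Section 3. We also keep two of their ideas: they compare the excess mass with the leak in proving Theorem 3.4, and they use paths of length two in proving Theorem 3.5. The new step is to count such paths from the missed node to all nodes of the cluster at once. This controls the sum of the potentials, so that the leak argument proves the second theorem too.

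Statistical analysis of local clustering began with Ha, Fountoulakis and Mahoney [6]. Their results for $\ell_1$-regularized PageRank already have the density condition and the form of the false positive bound in Theorem 3.5. That the source mass bounds the size of the output is the locality property of flow diffusion [5].

Among later works, Back de Luca, Fountoulakis and Yang [2, Proposition A.3] bound the leak under noisy labels by a strategy modelled on the original proof of Theorem 3.5. Zhou et al. [11, Theorem 7] give an analogue of Theorem 3.4 for query-dependent weights. Satayeva, Gionis and Pindiprolu [8] prove recovery for a different diffusion, whose output is a shortest-path ball. We know of no earlier simplification of the proofs in [10].

## 2 Weighted flow diffusion and a deterministic recovery condition

### 2.1 Notations and basic properties

Let $G=(V,E)$ be an undirected graph on $n$ nodes, with weights $w_{ij}>0$ on edges and $w_{ij}=0$ otherwise. Its Laplacian acts by $(Lx)_i=\sum_j w_{ij}(x_i-x_j)$. Degrees ignore the weights, and $\mathrm{vol}_G(S)=\sum_{i\in S}\deg_G(i)$.

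Fix a target cluster $K\subset V$ with $k\ge2$ nodes. We write $G[K]$ for the induced subgraph, $\deg_K(i)$ for the number of neighbors of $i$ in $K$, and $\mathrm{cut}(K)$ for the number of edges leaving $K$. The *boundary weight* of $i\in K$ is $b_i=\sum_{j\notin K}w_{ij}$.

Each node has a capacity $T_i\ge1$. Put $T(S)=\sum_{i\in S}T_i$ and $T_{\max}=\max_{i\in K}T_i$. The source vector $\Delta$ has mass $\Delta_s>0$ at a seed $s\in K$ and is zero elsewhere. Flow diffusion computes potentials

$$
x^*\in\operatorname*{argmin}_{x\ge0}\ \tfrac12x^\top Lx+x^\top(T-\Delta) \tag{1}
$$

and returns $\mathrm{supp}(x^*)$. As in [10], we assume that the minimum is attained. Our statements hold for every minimizer.

### 2.2 Recovery from degrees and common neighbors

**Proposition 2.1.** *Suppose that*

- *the edges of $G[K]$ have weights in $[a,1]$, where $a>0$;*
- *$\deg_K(i)\le D$ and $b_i\le b$ for all $i\in K$;*
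- *any two distinct nodes of $K$ have at least $N>0$ common neighbors in $K$.*

*If $K\not\subseteq\mathrm{supp}(x^*)$, then*

$$
\Delta_s\le T(K)+T_{\max}\frac{(D+b)^2-D^2}{a^2N}.
$$

The first term is what the cluster can hold. The second bounds what it can lose while one of its nodes is still missed. The proof is in Appendix B.1.

## 3 Statistical guarantees under the contextual random graph model

**Definition 3.1 (Contextual local random model [10]).** Pairs inside $K$ are edges with probability $p$, and pairs with exactly one end in $K$ are edges with probability $q$, all independently. The remaining edges are arbitrary. Node $i$ has attributes $X_i=\mu_i+Z_i\in\mathbb R^d$, where the $\mu_i$ are fixed and agree on $K$. The noise coordinates $Z_{i\ell}$ are independent, have mean zero, and satisfy $\mathbb P(|Z_{i\ell}|\ge t)\le2e^{-t^2/(2\sigma_\ell^2)}$ for $t\ge0$.

Each edge receives the weight $w_{ij}=\exp(-\gamma\|X_i-X_j\|_2^2)$, where $\gamma\ge0$. Asymptotic notation refers to $n\to\infty$, and $k$ may stay bounded. Signal and noise are measured by

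$$
\hat\mu=\min_{i\in K,\,j\notin K}\|\mu_i-\mu_j\|_2,\qquad \hat\sigma=\max_\ell\sigma_\ell .
$$

**Assumption 3.2.** For some $\lambda=\Omega(1)$ we have $\hat\mu=\omega(\hat\sigma\sqrt{\lambda\log n})$. Also $\sum_\ell\sigma_\ell^2=O(\hat\sigma^2\log n)$, and $\gamma$ is chosen with $\gamma\hat\sigma^2=o(1/\log n)$.

The condition on $\gamma$ is the one used throughout the analysis in [10]. It keeps the internal weights close to one.

**Lemma 3.3.** *Under Assumption 3.2, fix $0\le c<1$. There is a deterministic $a=1-o(1)$ such that, with probability $1-o(1)$, all edges inside $K$ have weights in $[a,1]$ and all edges leaving $K$ have weights at most $e^{-c\gamma\hat\mu^2}$.*

The first theorem concerns attributes strong enough to make the boundary negligible. Write $\log_+u=\max(\log u,0)$.

**Theorem 3.4 (Recovery with very good node attributes [10]).** *Let Assumption 3.2 hold, let $\gamma\hat\mu^2=\omega(\lambda)$, and let $\Delta_s=(1+\beta)T(K)$ with $\beta>0$. Consider the event that, for every seed $s\in K$,*

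$$
K\subseteq\mathrm{supp}(x^*)\qquad\text{and}\qquad T(\mathrm{supp}(x^*)\setminus K)\le\beta\,T(K).
$$

1. *Given any connected $G[K]$, if $\lambda=\Omega\big(\log k+\log_+\frac1\beta+\log_+(q(n-k))\big)$, then the event has probability at least $1-o(1)-k^{-1/3}$.*
2. *If $p\ge\frac{4+\epsilon}{\delta^2}\frac{\log k}{k-1}$ with $0<\delta<1$ and $\epsilon>0$, and $\lambda=\Omega\big(\log k+\log_+\frac1\beta+\log_+\frac{q(n-k)}{p(k-1)}+\log\frac1{1-\delta}\big)$, then the event has probability at least $1-o(1)-k^{-1/3}-ek^{-\epsilon/2}$.*

*Thus the false positives number at most $\beta k$ when $T_i=1$ for all $i$, and have volume at most $\beta\,\mathrm{vol}_G(K)$ when $T_i=\deg_G(i)$ for all $i$.*

Our proof does not need the term $k^{-1/3}$.

The hypotheses are printed in [10] with $\log$ in place of $\log_+$, but the proof there does not let negative terms cancel freely. For part 1 it requires $\gamma\hat\mu^2$ to exceed

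$$
2\log k+\log\big(2q(n-k)+4(\log k)/k\big)+\log(1+1/\beta),
$$

which is at least the sum in our hypothesis. With cancellation allowed, part 1 is false, and so is part 2 for unbounded $\beta$ (Section 4.2). The remaining case, part 2 with bounded $\beta$, is true even with cancellation. This goes beyond the proof in [10], and we prove it in Appendix D.

For the second theorem, define for $0\le c\le1$ and $0<\delta_1,\delta_2<1$

$$
\eta(c)=\frac{p(k-1)}{p(k-1)+q(n-k)e^{-c\gamma\hat\mu^2}},\qquad
m(\delta_1,\delta_2)=\frac{\big(1+3\delta_1+\frac1{p(k-1)}\big)^2}{(1-\delta_1)(1-\delta_2)}.
$$

**Theorem 3.5 (Recovery with good node attributes [10]).** *Let Assumption 3.2 hold, let $\epsilon_1,\epsilon_2>0$, and suppose that*

$$
p\ge\max\left(\frac{3+\epsilon_1}{\delta_1^2}\frac{\log k}{k-1},\ \frac{2+\epsilon_2}{\delta_2\sqrt{1-\delta_1}}\sqrt{\frac{\log k}{k-1}}\right). \tag{2}
$$

*Fix constants $c_1>1$ and $0\le c_2<1$, and set*

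$$
\Delta_s=c_1T_{\max}\frac{m(\delta_1,\delta_2)\,k}{\eta(c_2)^2}.
$$

*With probability at least $1-o(1)-4k^{-\epsilon_1/3}-k^{-2\epsilon_2}$, the following holds for every seed $s\in K$. We have $K\subseteq\mathrm{supp}(x^*)$. If $T_i=1$ for all $i$, then*

$$
|\mathrm{supp}(x^*)\setminus K|\le\left(\frac{c_1m(\delta_1,\delta_2)}{\eta(c_2)^2}-1\right)k.
$$

*If $T_i=\deg_G(i)$ for all $i$, then*

$$
\mathrm{vol}_G(\mathrm{supp}(x^*)\setminus K)\le\left(\frac{c_1m(\delta_1,\delta_2)}{\eta(c_2)^2}\,\frac{1+\delta_1}{1-\delta_1}-1\right)\mathrm{vol}_G(K).
$$

The proof shows that the numerator of $m(\delta_1,\delta_2)$ can be lowered to $(1+2\delta_1)^2$. It also covers graphs without attributes, since the conclusion of Lemma 3.3 is trivial for $\gamma=0$.

## 4 Examples

These examples are not used in the proofs. In each of them, internal edges have weight 1, nodes of $K$ have capacity 1, and all other nodes have capacity greater than $\Delta_s$. By (4) in Appendix A, $x^*$ then vanishes outside $K$.

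### 4.1 Equality in Proposition 2.1

Let $K$ consist of the cells of a $4\times4$ board, adjacent when they share a row or a column. Then $D=6$, and any two cells have exactly $N=2$ common neighbors. Join every cell to one outside node by an edge of weight $b$. Take $\Delta_s=16+6b+b^2/2$, which is the bound in Proposition 2.1. The vector equal to $3+b/2$ at $s$, to $1/2$ at the six adjacent cells, and to zero elsewhere satisfies the optimality conditions (3). It misses nine cells.

### 4.2 Negative logarithms in Theorem 3.4

Take $\lambda=1$ and noiseless attributes that give all boundary edges the same weight $\theta=o(1)$. In both examples below, the sum of signed logarithms is $O(1)$. Suppose that $K\subseteq\mathrm{supp}(x^*)$. Then (3) is an equality on $K$, and summing it gives $\sum_{i\in K}b_ix_i^*=\beta k$.

First let $G[K]$ be the path $1,\dots,k$, with $s=1$, $n=2k$, $q=k^{-2}$, $\beta=1$ and $\theta=k^{-1/2}$. Summing (3) over $\{i+1,\dots,k\}$ gives $x_i^*-x_{i+1}^*\ge k-i$, so $x_i^*\ge k^2/8$ for $i\le k/2$. With probability tending to $1-e^{-1/2}$, some such $i$ has a boundary edge. Then $b_ix_i^*\ge k^{3/2}/8>\beta k$, a contradiction.

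Next let $k$ be a large constant, with $p=1/2$, $q=1$, $\beta=n$ and $\theta=n^{-1/4}$. Since $b_i=\Theta(n^{3/4})$, all potentials are $O(n^{1/4})$. For $i\in K\setminus\{s\}$, equality in (3) gives $1+b_ix_i^*\le\sum_{j\in K}w_{ij}x_j^*$, so $x_i^*=O(n^{-1/2})$. The same inequality then fails at any node of $K\setminus\{s\}$ that is not adjacent to $s$.

## 5 Conclusion and future work

Both recovery theorems follow from the fact that a missed node limits how much mass can leave the cluster. Proposition 2.1 uses only degree and common-neighbor bounds, so it applies to any model that supplies them. A natural next question is whether higher powers of the adjacency matrix give equally sharp bounds for clusters too sparse to have diameter two.

## A Optimality conditions of flow diffusion

From now on write $x=x^*$. A nonnegative vector minimizes the convex function in (1) exactly when

$$
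(Lx)_i\ge\Delta_i-T_i\quad\text{for all }i,\qquad\text{with equality if }x_i>0. \tag{3}
$$

For any set $S$, the terms from edges inside $S$ cancel, so

$$
\sum_{i\in S}(Lx)_i=\sum_{i\in S,\,j\notin S}w_{ij}(x_i-x_j).
$$

For $S=\mathrm{supp}(x)$ the right side is nonnegative and (3) is an equality on $S$. Hence

$$
T(\mathrm{supp}(x))\le\Delta_s. \tag{4}
$$

For $S=K$, using (3) and $x_j\ge0$, we get the *leak inequality*

$$
\Delta_s-T(K)\le\sum_{i\in K}b_ix_i. \tag{5}
$$

## B Proofs

### B.1 Proof of Proposition 2.1

Let $A$ be the 0/1 adjacency matrix of $G[K]$, and let $y$ be the restriction of $x$ to $K$. Every $i\in K$ has weighted degree at most $D+b$, so (3) gives $\sum_jw_{ij}x_j\le T_{\max}+(D+b)x_i$. Therefore, entrywise,

$$
aAy\le T_{\max}\mathbf 1+(D+b)\,y. \tag{6}
$$

Suppose that $y_t=0$ for some $t\in K$. Entry $t$ of (6) says that $a(Ay)_t\le T_{\max}$. Now multiply (6) by the nonnegative matrix $aA$ and read entry $t$ again:

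$$
a^2(A^2y)_t\le aDT_{\max}+(D+b)\,a(Ay)_t\le(2D+b)\,T_{\max}.
$$

For $i\ne t$, the entry $(A^2)_{ti}$ counts the common neighbors of $t$ and $i$ in $K$. Since $y_t=0$, it follows that $(A^2y)_t\ge N\sum_{i\in K}y_i$. By (5),

$$
\Delta_s-T(K)\le b\sum_{i\in K}y_i\le T_{\max}\frac{b(2D+b)}{a^2N}=T_{\max}\frac{(D+b)^2-D^2}{a^2N}.\qquad\blacksquare
$$

### B.2 Proof of Lemma 3.3

Put $u=1/(4\hat\sigma^2)$ and $r^2=8\sum_\ell\sigma_\ell^2+8\hat\sigma^2\log n$. Since $u\le1/(4\sigma_\ell^2)$,

$$
\mathbb E\,e^{uZ_{i\ell}^2}=1+\int_0^\infty ue^{ut}\,\mathbb P(Z_{i\ell}^2>t)\,dt\le1+2u\int_0^\infty e^{-t/(4\sigma_\ell^2)}\,dt\le e^{8u\sigma_\ell^2}.
$$

Independence and Markov's inequality give $\mathbb P(\|Z_i\|_2>r)\le\exp(8u\sum_\ell\sigma_\ell^2-ur^2)=n^{-2}$. So with probability at least $1-1/n$, all noise vectors have length at most $r$. Then $\|X_i-X_j\|_2$ is at most $2r$ inside $K$ and at least $\hat\mu-2r$ across its boundary.

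Assumption 3.2 gives $\gamma r^2=o(1)$ and $r=o(\hat\mu)$. Thus we may take $a=e^{-4\gamma r^2}$, and $\hat\mu-2r\ge\sqrt c\,\hat\mu$ for large $n$. $\blacksquare$

### B.3 Proof of Theorem 3.4

Once $K\subseteq\mathrm{supp}(x)$, the false positive bound is (4). So we only need to prove this inclusion.

*Part 1.* Work on the event of Lemma 3.3 with $c=1/2$, and put $\theta=e^{-\gamma\hat\mu^2/2}$. Suppose that for some seed $x$ vanishes at a node of $K$, and let $M=\max_{i\in K}x_i$. A path in $G[K]$ with fewer than $k$ edges joins the values $0$ and $M$. Cauchy–Schwarz along this path, followed by (3), gives

$$
\frac{aM^2}{k}\le\sum_{\{i,j\}\in E}w_{ij}(x_i-x_j)^2=x^\top Lx=x^\top(\Delta-T)\le\Delta_sM. \tag{7}
$$

Hence $M\le k\Delta_s/a$, and (5) yields

$$
\frac{\beta}{1+\beta}=\frac{\Delta_s-T(K)}{\Delta_s}\le\frac{k\theta}{a}\,\mathrm{cut}(K). \tag{8}
$$

The two ends of (8) do not involve the seed. The variable $\mathrm{cut}(K)$ is independent of $G[K]$ and has mean $kq(n-k)$. By Markov's inequality, (8) has probability at most

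$$
a^{-1}(1+1/\beta)\,k^2q(n-k)\,\theta\le e^{O(\lambda)-\omega(\lambda)}=o(1).
$$

*Part 2.* Since $p(k-1)\le k$, we have $\log_+(q(n-k))\le\log k+\log_+\frac{q(n-k)}{p(k-1)}$. So $\lambda$ satisfies the hypothesis of part 1, whose bound is uniform over connected $G[K]$.

If $G[K]$ is disconnected, some set of $j\le k/2$ nodes has no edge to the rest of $K$. As $pk\ge(4+\epsilon)\log k$, this has probability at most

$$
\sum_{1\le j\le k/2}\binom kj e^{-pjk/2}\le\sum_{j\ge1}\frac{k^{-(1+\epsilon/2)j}}{j!}\le ek^{-1-\epsilon/2}.\qquad\blacksquare
$$

### B.4 Proof of Theorem 3.5

Write $\bar d=p(k-1)$, $\theta=e^{-c_2\gamma\hat\mu^2}$ and $\eta=\eta(c_2)$, so that $\bar d/\eta=\bar d+\theta q(n-k)$. The events of Lemma 3.3 (with $c=c_2$) and Lemma C.2 do not involve the seed, and they hold together with the stated probability. On these events Proposition 2.1 applies with

$$
D=(1+\delta_1)\bar d,\qquad b=\theta q(n-k)+\delta_1\bar d/\eta,\qquad N=(1-\delta_1)(1-\delta_2)p^2(k-1).
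$$

Here $D+b\le(1+2\delta_1)\bar d/\eta$. Lemma C.2 also gives $\delta_1(k-1)\ge1$, so $D^2/N\ge(1+\delta_1)(k-1)\ge k$, and therefore $T(K)\le T_{\max}D^2/(a^2N)$. If a node of $K$ were missed, the proposition would give

$$
\Delta_s\le T_{\max}\frac{(D+b)^2}{a^2N}\le\frac{T_{\max}}{a^2}\cdot\frac{(1+2\delta_1)^2}{(1-\delta_1)(1-\delta_2)}\cdot\frac{k-1}{\eta^2}.
$$

For large $n$ we have $a^{-2}<c_1$, and this contradicts the choice of $\Delta_s$. Hence $K\subseteq\mathrm{supp}(x)$.

By (4), $T(\mathrm{supp}(x)\setminus K)\le\Delta_s-T(K)$. For unit capacities this is the first false positive bound. For degree capacities it gives the second, because Lemma C.2(iii) implies $kT_{\max}\le\frac{1+\delta_1}{1-\delta_1}\mathrm{vol}_G(K)$. $\blacksquare$

## C Technical lemmas

**Lemma C.1 (Chernoff bound [4, Theorem 1.1]).** *Let $Y$ be a sum of independent $[0,1]$-valued variables, let $0<\delta<1$, and let $\nu\ge\mathbb EY$. Then*

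$$
\mathbb P(Y>\mathbb EY+\delta\nu)\le e^{-\delta^2\nu/3},\qquad \mathbb P(Y<(1-\delta)\mathbb EY)\le e^{-\delta^2\mathbb EY/2}.
$$

The usual statement has $\nu=\mathbb EY$. For larger $\nu$, add deterministic summands that raise the mean to $\nu$.

**Lemma C.2 (Degrees and common neighbors).** *Assume (2), and let $0<\theta\le1$ and $\bar d=p(k-1)$. Then $\delta_1(k-1)\ge1$. Moreover, with probability at least $1-4k^{-\epsilon_1/3}-k^{-2\epsilon_2}$, for all distinct $i,j\in K$:*

*(i) $\deg_K(i)\le(1+\delta_1)\bar d$;*

*(ii) $\theta\,(\deg_G(i)-\deg_K(i))\le\theta q(n-k)+\delta_1\big(\bar d+\theta q(n-k)\big)$;*

*(iii) $1-\delta_1\le\deg_G(i)/\big(\bar d+q(n-k)\big)\le1+\delta_1$;*

*(iv) $i$ and $j$ have at least $(1-\delta_1)(1-\delta_2)p^2(k-1)$ common neighbors in $K$.*

*Proof.* By (2), $\delta_1(k-1)\ge\delta_1^2\bar d\ge3\log k\ge1$.

Items (i)–(iii) consist of $4k$ inequalities. By Lemma C.1, with $\nu=\bar d+\theta q(n-k)$ in (ii), each fails with probability at most $e^{-\delta_1^2\bar d/3}\le k^{-1-\epsilon_1/3}$.

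The number of common neighbors in (iv) is binomial with mean $p^2(k-2)\ge(1-\delta_1)p^2(k-1)$. So (iv) fails for a given pair with probability at most

$$
e^{-\delta_2^2(1-\delta_1)p^2(k-1)/2}\le k^{-(2+\epsilon_2)^2/2}\le k^{-2-2\epsilon_2}.
$$

A union bound finishes the proof. $\blacksquare$

## D Additional result: signed logarithms in Theorem 3.4

The proofs of Theorems 3.4 and 3.5 are complete. Here we show in addition that, for bounded $\beta$, part 2 of Theorem 3.4 holds with $\log$ in place of $\log_+$. The only change is to replace the single path in (7) by the standard Cheeger argument (see [7]).

The hypothesis on $p$ gives $\bar d=p(k-1)\ge4\log k$, which forces $k\ge11$. A binomial variable $Y$ with mean $\nu$ satisfies $\mathbb Ee^{uY}\le e^{(e^u-1)\nu}$. Markov's inequality with $u=1$ and with $u=-4$ gives

$$
\mathbb P(Y\ge3\nu)\le e^{-\nu},\qquad\mathbb P(Y\le\nu/50)\le e^{-0.9\nu}.
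$$

A set of $j\le k/2$ nodes of $K$ has on average at least $j\bar d/2\ge2j\log k$ edges to the rest of $K$. Hence, except with probability

$$
k^{-3}+\sum_{j\ge1}\frac{k^{-0.8j}}{j!}\le ek^{-0.8}\le k^{-1/3},
$$

all degrees in $G[K]$ are at most $3\bar d$, and every such set has at least $j\bar d/100$ edges to the rest of $K$.

Suppose that $x$ takes the values $0$ and $M=\max_{i\in K}x_i$ on $K$. Subtract a median from $x|_K$, and let $z\ge0$ be the positive or the negative part, whichever has the larger maximum. Then $|\mathrm{supp}(z)|\le k/2$ and $\|z\|_2\ge M/2$. With sums over the edges of $G[K]$,

$$
\frac{\bar d}{100}\|z\|_2^2\le\sum|z_i^2-z_j^2|\le\Big(\sum(x_i-x_j)^2\Big)^{1/2}\big(6\bar d\,\|z\|_2^2\big)^{1/2}.
$$

The first inequality integrates the cut bound over the level sets of $z^2$. The second is Cauchy–Schwarz, with $|z_i-z_j|\le|x_i-x_j|$ and the degree bound.

Thus $\sum(x_i-x_j)^2\ge\bar dM^2/C$ with $C=240000$, and (7) and (8) hold with $C/\bar d$ in place of $k$. By Markov's inequality, the new version of (8) has probability

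$$
O\!\left(\frac{k\,q(n-k)}{\beta\,p(k-1)}\,\theta\right),
$$

where we used that $\beta$ is bounded. The signed hypothesis bounds the fraction by $e^{O(\lambda)}$, while $\theta=e^{-\omega(\lambda)}$. The probability is therefore $o(1)$. $\blacksquare$
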